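# Hypersphere One Class Clustering: A Direct Proof of the Sharp Optimality Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A dense cluster of prescribed size can be sought by trying every data point as its center. Gupta and Ghosh showed that, for a Bregman divergence whose generator satisfies $l \le \phi'' \le u$, this search comes within a factor $1+u/l$ of the global optimum. Their argument combines a decomposition of the cost, the optimality of the mean, and a comparison between a divergence and its reverse. We give a self-contained proof that uses none of the three. It consists of one average and one two-sided Taylor estimate, and it yields the stronger factor $1+\sqrt{u/l}$. An example in the plane shows that this factor is the best possible for every cluster size of at least two.

## 1 Introduction

When most of a dataset is noise, one tight group of points can be more informative than a partition of the whole. One Class Clustering asks for such a group. Crammer and Chechik [CC04] approached the problem by local search, with tightness measured by a Bregman divergence. The outcome of a local search, however, depends on where it starts.

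Gupta and Ghosh [GG05, GG06] addressed this with a global search called *Hypersphere One Class Clustering* (HOCC), which considers only centers that are data points. The main guarantee of their report on Bregman Bubble Clustering [GG06, Proposition 10.2] is that this restriction raises the cost by a factor of at most $1+u/l$. That is the result proved here. The two statements labeled "Theorem" in the report are quoted from [BMDG05], and we do not revisit its propositions on local convergence and mixture models.

The existing proof first replaces the optimal center by the mean, and then pays for a move from the mean to a data point. The payment is a divergence with its arguments in the wrong order, which must then be reversed. We avoid this detour by comparing a random member of the cluster directly with an arbitrary center.

### 1.1 Contributions

1. We prove the optimality bound for HOCC from the definitions and Taylor's theorem, with no auxiliary lemma (Section 3).

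2. The same proof improves the factor from $1+u/l$ to $1+\sqrt{u/l}$. For $u/l=100$, the guarantee drops from 101 to 11.

3. We show that the new factor cannot be lowered (Section 4). This example is not needed for the upper bound.

Notation follows [GG06]: vectors are bold, sets are calligraphic, and $X,Y,V$ are random vectors. We write $E$ for expectation, $\|\cdot\|$ for the Euclidean norm, and $\phi''$ for the Hessian of $\phi$.

## 2 Background

This section fixes the problem and reviews earlier work. Only Sections 2.1 and 2.2 are used in the proofs.

### 2.1 One Class Clustering using Bregman Divergences

**Bregman Divergences:** Let $\phi$ be convex on a convex set $S\subseteq\mathbb R^d$ and differentiable on its interior. For $\mathbf x\in S$ and $\mathbf c\in \operatorname{int}(S)$, put

$$D_\phi(\mathbf x,\mathbf c)=\phi(\mathbf x)-\phi(\mathbf c)-\langle \mathbf x-\mathbf c,\nabla\phi(\mathbf c)\rangle .$$

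This quantity is nonnegative by convexity, and it is unchanged when an affine function is added to $\phi$.

**Cost Function:** Let $\mathcal X\subset \operatorname{int}(S)$ consist of $n$ data points. A nonempty cluster $\mathcal G\subseteq\mathcal X$ with center $\mathbf c\in\operatorname{int}(S)$ has cost

$$Q(\mathcal G,\mathbf c)=\frac1{|\mathcal G|}\sum_{\mathbf x\in\mathcal G}D_\phi(\mathbf x,\mathbf c).$$

**Problem Definition:** *Given an integer $1\le s\le n$, minimize $Q(\mathcal G,\mathbf c)$ over all clusters of size $s$ and all centers.* We denote the infimum by $Q^*$.

**Curvature Bounds:** For $0<l\le u$, the condition $l\le\phi''\le u$ means that $\phi$ is twice differentiable and the eigenvalues of its Hessian lie in $[l,u]$. We need this only on the convex hull of $\mathcal X$.

### 2.2 Global search by enumeration: HOCC

For each $\mathbf w\in\mathcal X$, HOCC forms a cluster with center $\mathbf w$ from the $s$ data points $\mathbf x$ having the smallest values of $D_\phi(\mathbf x,\mathbf w)$. It returns the cheapest of these $n$ clusters. Its cost $Q_{hocc}$ therefore satisfies

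$$Q_{hocc}\le Q(\mathcal G,\mathbf w)\qquad\text{whenever } |\mathcal G|=s \text{ and } \mathbf w\in\mathcal X. \tag{1}$$

### 2.3 Earlier analyses of data points as centers

**The existing proof:** The simplest earlier proof known to us is that of [GG06], with its inequality (23), which is asserted there without proof, supplied in the standard way. Writing $\boldsymbol\mu$ for the mean of $\mathcal G$, it rests on three facts:

- **(A) Decomposition** [BMDG05]: $Q(\mathcal G,\mathbf w)=Q(\mathcal G,\boldsymbol\mu)+D_\phi(\boldsymbol\mu,\mathbf w)$.
- **(B) Optimality of the mean**, deduced from (A): $Q(\mathcal G,\boldsymbol\mu)\le Q(\mathcal G,\mathbf c)$ for every $\mathbf c$.
- **(C) Approximate symmetry**, deduced from two Taylor estimates (see [Kin18, Theorem 2]): $D_\phi(\boldsymbol\mu,\mathbf w)\le (u/l)\,D_\phi(\mathbf w,\boldsymbol\mu)$.

One selects a point $\mathbf w\in\mathcal G$ for which $D_\phi(\mathbf w,\boldsymbol\mu)$ is at most its average over $\mathcal G$, and applies (A), (C) and (B) in turn.

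**Random centers:** Averaging over a random member of a cluster is a standard device in the analysis of K-Means [IKI94, AV07]. Sampling arguments were extended to Bregman divergences in [ABS08, NLK08]. The first step of our proof is this device.

**Bounding a derivative:** Using Taylor's theorem to bound a first derivative by function values and curvature goes back at least to Landau [Lan14]. Subtracting a tangent plane first, to make the function nonnegative, is familiar in convex optimization [Nes04, Section 2.1]. Our second step is of this kind.

**The square root:** Nilsson and Giselsson [NG25, Remark 3.1] give the worst ratio between a divergence and its reverse when the generator consists of two half-parabolas on the line. For curvatures $l$ and $u$, their formula gives $\sqrt{u/l}$. The example in Section 4 has the same two-level curvature. We are not aware of an earlier statement of the upper bound in Proposition 3.1.

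## 3 A Direct Proof of the Optimality Bound

### 3.1 Motivation

Fix a cluster and any center, and shrink the cluster towards its mean while the center stays in place. The initial rate at which the cost falls turns out to equal the average cost of using a member of the cluster as the center. Since the cost can never become negative, and its curvature is bounded, this rate cannot be large.

### 3.2 The bound

**Proposition 3.1. Optimality bound for HOCC:** *If $0<l\le\phi''\le u$ on the convex hull of $\mathcal X$, then for every cluster size $s$,*

$$Q_{hocc}\;\le\;\Big(1+\sqrt{u/l}\Big)\,Q^*\;\le\;\big(1+u/l\big)\,Q^*.$$

*Proof.* Take any cluster $\mathcal G$ of size $s$ and any center $\mathbf c$, and let $f=D_\phi(\cdot,\mathbf c)\ge0$. Since $f-\phi$ is affine, $D_f=D_\phi$ and $f''=\phi''$.

Draw $X$ and $Y$ independently and uniformly from $\mathcal G$, and put $\boldsymbol\mu=EX$ and $V=X-\boldsymbol\mu$. Averaging (1) over $\mathbf w\in\mathcal G$ gives

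$$Q_{hocc}\le E\big[f(Y)-f(X)+\langle X-Y,\nabla f(X)\rangle\big]=E\langle V,\nabla f(X)\rangle. \tag{2}$$

Choose $t\in(0,1)$ with $lt^2=u(1-t)^2$, that is, $1/(1-t)=1+\sqrt{u/l}$. Taylor's theorem, applied at $\boldsymbol\mu$ and at $X$, gives

$$\begin{aligned}
f(\boldsymbol\mu)+t\langle V,\nabla f(\boldsymbol\mu)\rangle+\tfrac l2t^2\|V\|^2
&\le f(\boldsymbol\mu+tV)\\
&\le f(X)-(1-t)\langle V,\nabla f(X)\rangle+\tfrac u2(1-t)^2\|V\|^2 .
\end{aligned} \tag{3}$$

The quadratic terms cancel. Taking expectations, and using $f(\boldsymbol\mu)\ge0$, $EV=\mathbf 0$ and (2), we get

$$(1-t)\,Q_{hocc}\le Ef(X)=Q(\mathcal G,\mathbf c).$$

As $\mathcal G$ and $\mathbf c$ were arbitrary, this proves the first inequality. The second holds because $u/l\ge1$. □

**Note:** Second derivatives enter only through (3). The proof therefore applies unchanged when $\phi$ is $l$-strongly convex with a $u$-Lipschitz gradient on the convex hull of the data.

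### 3.3 Direct proof vs. decomposition

The earlier proof is also short once completed, so the saving is in the number of ingredients more than in length. Each proof averages once over the cluster and uses one upper and one lower Taylor bound. In Section 3.2 these steps are the entire argument. The cost is not decomposed as in (A), the best center is not identified as in (B), and no divergence is compared with its reverse as in (C).

The two proofs differ in where the Taylor bounds are evaluated. Fact (C) runs each expansion across the whole segment between $\boldsymbol\mu$ and a data point, and then divides one quadratic term by the other, which costs $u/l$. In (3) the expansions meet inside the segment, at the point where their quadratic terms are equal, so no remainder is left to estimate.

## 4 Example: Points on a Circle

For Squared Euclidean distance $l=u$, and Proposition 3.1 gives the familiar factor 2. In general, both inequalities in (3) are tight when the curvature along the segment equals $l$ before the meeting point and $u$ after it. This suggests a worst case.

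**Proposition 4.1.** *Let $0<l\le u$, $s\ge2$ and $0<\rho<1+\sqrt{u/l}$. There exist a twice continuously differentiable $\phi:\mathbb R^2\to\mathbb R$, with $l\le\phi''\le u$ everywhere, and a dataset for which $Q_{hocc}>\rho\,Q^*$ at cluster size $s$.*

*Proof.* Let $t$ be as in Section 3.2, and let $0<\delta<1-t$. Let $h$ be the continuous function that equals $l$ on $[0,t]$, equals $u$ on $[t+\delta,\infty)$, and is affine in between. Define

$$\psi(r)=\int_0^r(r-a)\,h(a)\,da,\qquad \phi(\mathbf x)=\psi(\|\mathbf x\|).$$

Near the origin, $\phi(\mathbf x)=\frac l2\|\mathbf x\|^2$. At radius $r>0$ the Hessian is continuous, with eigenvalues

$$\psi''(r)=h(r)\qquad\text{and}\qquad \frac{\psi'(r)}r=\frac1r\int_0^rh(a)\,da,$$

both of which lie in $[l,u]$. Thus $\phi$ has the required smoothness and curvature.

Let $\mathcal X$ consist of $s$ equally spaced points on the unit circle. The only cluster of size $s$ is $\mathcal X$ itself, and its mean is $\mathbf 0$. Take $\mathbf c=\mathbf 0$, so that $f=\phi$. By rotational symmetry all data points have the same cost as centers, so (2) is an equality. Hence

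$$Q_{hocc}=E\langle X,\nabla\phi(X)\rangle=\psi'(1),\qquad Q^*\le Q(\mathcal X,\mathbf 0)=\psi(1).$$

As $\delta\to0$,

$$\psi(1)-(1-t)\,\psi'(1)=\int_0^1(t-a)\,h(a)\,da\;\longrightarrow\;\frac{lt^2-u(1-t)^2}2=0 .$$

Since $\psi(1)\ge l/2$ for every $\delta$, it follows that $\psi'(1)/\psi(1)\to1/(1-t)=1+\sqrt{u/l}$. For small enough $\delta$ we therefore have $Q_{hocc}>\rho\,\psi(1)\ge\rho\,Q^*$. □

## 5 Concluding Remarks

The optimality guarantee of Gupta and Ghosh follows from the average (2) and the Taylor estimate (3), in every dimension and for every cluster size. The argument also gives the exact worst-case ratio of HOCC under the curvature bounds $l$ and $u$, namely $1+\sqrt{u/l}$. Any local search that starts from the HOCC solution and never increases the cost keeps this improved guarantee. This includes the fixed-size version of the hybrid algorithm Hyper-BB of [GG06].
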